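# One-Directional Privacy Accounting Loses at Most a Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differential privacy (DP) guarantee has two directions, one for removing a record and one for adding it. For a single subsampled mechanism with symmetric noise, the remove direction is the worse one. On this basis, the saddle-point accountant computes only that direction. The ordering is known to break under composition, and we determine by how much. If each mechanism has its add curve below its remove curve, then the composed add curve is at most twice the composed remove curve, at every $\varepsilon$ and for any number of mechanisms. The constant 2 is optimal at every $\varepsilon>0$. It is approached by one Laplace release followed by subsampled Gaussian steps. The proof rests on an averaged inequality between the two trade-off functions that survives composition.

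## 1 Introduction

Private machine learning pipelines query their data many times, and a *privacy accountant* converts the guarantees of the individual steps into a guarantee for the whole. Examples include the moments accountant [ACG+16], FFT-based methods [KJH20, GLW21], and the saddle-point accountant (SPA) of Alghamdi et al. [AAC+22]. All of them target the following notion.

**Definition 1** ([DKM+06]). A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal M(D)\in E]\le e^\varepsilon\,\mathbb P[\mathcal M(D')\in E]+\delta$ for all events $E$, whenever $D'$ is obtained from $D$ by adding or removing one record.

An accountant represents step $i$ by a pair of distributions $(P_i,Q_i)$, which describe the output with and without the record. It represents the composition by $P=P_1\times\cdots\times P_n$ and $Q=Q_1\times\cdots\times Q_n$. Definition 1 then calls for two curves,
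$$\delta^+(\varepsilon)\triangleq\sup_E\ P(E)-e^\varepsilon Q(E),\qquad \delta^-(\varepsilon)\triangleq\sup_E\ Q(E)-e^\varepsilon P(E),$$
which we call the *remove curve* and the *add curve*.

Alghamdi et al. prove that a single Poisson-subsampled step with symmetric noise satisfies
$$\delta_i^-(\varepsilon)\le\delta_i^+(\varepsilon)\qquad\text{for all }\varepsilon\ge0\tag{1}$$
[AAC+22, Lemma 3]. They invoke this lemma to compute only $\delta^+$ for the composed subsampled Gaussian mechanism. However, (1) does not pass to products. Lebeda et al. [LRKS24] give a two-step example with $\delta^-/\delta^+=11/8$.

This leaves a quantitative question: *how much of (1) survives composition?* A loss of $11/8$ in two steps might compound over thousands of steps, particularly at the very small values of $\delta$ for which SPA was designed. We show that (1), with no other assumption, implies
$$\boxed{\ \delta^-(\varepsilon)\le 2\,\delta^+(\varepsilon)\qquad\text{for all }n\text{ and all }\varepsilon.\ }\tag{2}$$

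We obtain (2) from a stronger statement about hypothesis tests. Let $f^+(u)$ be the least false-positive rate of a test that detects the record's presence with true-positive rate $u$. Let $f^-(u)$ be the same quantity for detecting its absence. After reducing to steps with at most three outcomes, we prove by induction that
$$\boxed{\ \int_0^1 f^+(su)\,ds\le\frac12\,f^-(u)\qquad\text{for all }u\in[0,1].\ }\tag{3}$$
The factor 2 in (2) is the reciprocal of the mean of the uniform variable $s$.

The result has three main features.

1. **An optimal constant.** For every $\varepsilon>0$, the number 2 cannot be lowered. This is so for one Laplace release composed with subsampled Gaussian steps, and for the $n$-fold composition of a single mechanism satisfying (1).

2. **No structural assumption.** The steps may differ from each other, may have infinite privacy loss, and need not come from subsampling. If (1) holds only up to additive errors $\eta_i$, then (2) holds up to $2\sum_i\eta_i$.

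3. **A two-sided guarantee from one computation.** Under (1), doubling any upper bound on the remove curve gives a valid DP guarantee. This applies in particular to the certified bound of SPA.

Section 2 fixes notation and reviews earlier work. Section 3 develops the averaged inequality (3). Section 4 derives (2) and its consequences, and Section 5 proves optimality.

## 2 Setup and Related Work

We write $a^+\triangleq\max\{a,0\}$ for a number $a$. A *test* is a measurable function $\phi$ with values in $[0,1]$, and $P(\phi)$ is its expectation under $P$.

**Privacy curves.** For $\gamma\ge0$, the hockey-stick divergence is
$$\mathsf E_\gamma(P\|Q)\triangleq\int(dP-\gamma\,dQ)^+=\sup_\phi\ P(\phi)-\gamma Q(\phi).$$
Thus $\delta^+(\varepsilon)=\mathsf E_{e^\varepsilon}(P\|Q)$ and $\delta^-(\varepsilon)=\mathsf E_{e^\varepsilon}(Q\|P)$, and we consider both for all real $\varepsilon$. For $\gamma>0$ the two directions are linked by
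$$\mathsf E_\gamma(Q\|P)=1-\gamma+\gamma\,\mathsf E_{1/\gamma}(P\|Q).\tag{4}$$
In particular, $\delta^-(0)=\delta^+(0)$.

**Definition 2** (Ordered pair). A pair $(P,Q)$ is *ordered* if $\mathsf E_\gamma(Q\|P)\le\mathsf E_\gamma(P\|Q)$ for all $\gamma\ge1$. It is *symmetric* if equality always holds.

**Trade-off functions.** For $u\in[0,1]$, define
$$f^+(u)\triangleq\min\{Q(\phi):P(\phi)=u\},\qquad f^-(u)\triangleq\min\{P(\phi):Q(\phi)=u\}.$$
These are the trade-off functions of Dong, Roth, and Su [DRS22], evaluated at $1-u$. They are convex, and on a finite space they are piecewise linear. For $c\ge0$, their conjugates $\Psi^\pm(c)\triangleq\max_u\,[cu-f^\pm(u)]$ satisfy
$$\Psi^+(c)=\int(c\,dP-dQ)^+,\qquad\Psi^-(c)=\int(c\,dQ-dP)^+,\qquad\Psi^\pm(e^{-\varepsilon})=e^{-\varepsilon}\delta^\pm(\varepsilon).\tag{5}$$

**Composition of DP mechanisms.** We say that $(P_i,Q_i)$ *dominates* $\mathcal M_i$ if
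$$\mathsf E_\gamma\big(\mathcal M_i(D\cup\{x\})\,\|\,\mathcal M_i(D)\big)\le\mathsf E_\gamma(P_i\|Q_i)$$
for all $\gamma\ge0$, all $D$ and $x$, and all outputs of earlier steps. The product pair then dominates the adaptive composition ([DRS22], [ZDW22, Theorem 10]). By (4), the composition is $(\varepsilon,\max\{\delta^+(\varepsilon),\delta^-(\varepsilon)\})$-DP.

**Subsampling.** If $(P,Q)$ dominates a mechanism, then $((1-\lambda)Q+\lambda P,\ Q)$ dominates its Poisson-subsampled version with rate $\lambda$ [ZDW22, Theorem 11]. The next lemma is [AAC+22, Lemma 3]; see also [ZDW22, Proposition 30]. Alghamdi et al. state it for shifts of symmetric noise, and we recall their argument in the generality that it allows.

**Lemma 1.** *If $(P,Q)$ is ordered and $\lambda\in(0,1]$, then $(R,Q)$ is ordered, where $R=(1-\lambda)Q+\lambda P$.*

*Proof.* Fix $\gamma\ge1$ and let $\tau=1-\gamma(1-\lambda)\le\lambda$. If $\tau\le0$, then $\mathsf E_\gamma(Q\|R)=0$. Otherwise,
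$$\mathsf E_\gamma(Q\|R)=\tau\,\mathsf E_{1+\frac{\gamma-1}\tau}(Q\|P)\le\lambda\,\mathsf E_{1+\frac{\gamma-1}\lambda}(P\|Q)=\mathsf E_\gamma(R\|Q).\qquad\square$$

The Gaussian, Laplace, and randomized response pairs are symmetric, so they are ordered at every sampling rate.

**The two directions under composition.** Mironov, Talwar, and Zhang [MTZ19, Theorem 5] prove the analogue of (1) for Rényi divergences of order at least 1. That comparison passes to products because Rényi divergences add, but it does not order the privacy curves. Lebeda et al. [LRKS24, Proposition 11] show that the composed curves can cross. In their example, two subsampled randomized responses give $\delta^-=11/48$ and $\delta^+=1/6$ at $e^\varepsilon=4/3$. They recommend computing both directions, and they conjecture that no crossing occurs for the self-composed subsampled Gaussian mechanism. These works do not bound the ratio of the two composed curves.

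## 3 Averaging Methodology

We first reduce ordered pairs to pairs with two or three outcomes. We then show that composing with one such pair preserves (3).

Reductions to small alphabets appear in [KOV15] and [MTZ19]. The strategy of strengthening an inequality until it can be proved one coordinate at a time is in the spirit of Bobkov [Bob97]. The ingredients specific to this problem are the average in (3) and the construction in Lemma 3.

### 3.1 Elementary Pairs

**Definition 3.** A pair $(p,q)$ of strictly positive probability vectors is *elementary* if it has one of the following forms.

- It has two outcomes, labeled $0$ and $2$, with $p_0\le q_0$ and $p_0+q_0\ge1$.
- It has three outcomes $0,1,2$, with $p_0+q_0=1$ and $1\le p_1/q_1\le p_2/q_2$.

In both forms, $p_j/q_j$ is nondecreasing in $j$, and $p_2\le1-p_0\le q_0$.

The first form includes subsampled randomized response. The second is randomized response in which the outcome favoring $p$ has been split in two.

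**Lemma 2.** *Let $(P,Q)$ be ordered. There is a probability measure $\pi$ on pairs $(p,q)$, each elementary or a limit of elementary pairs, such that for all $a,b\in\mathbb R$,*
$$\int(a\,dP+b\,dQ)^+=\int\sum_j(ap_j+bq_j)^+\,d\pi(p,q).\tag{6}$$

*Proof.* See Appendix A. $\square$

### 3.2 Transferring a Test Between Directions

For a function $f$ on $[0,1]$, write
$$\bar f(u)\triangleq\int_0^1f(su)\,ds.$$

Consider a test for absence whose true-positive rate is $u_j$ when one given step has outcome $j$. We will convert it into a family of tests for presence, indexed by $s\in[0,1]$, with conditional true-positive rates $v_j(s)$.

As a warm-up, take randomized response, where $p_0=q_2$ and $p_2=q_0$. Here it suffices to swap the outcomes and scale, setting $v_0(s)=su_2$ and $v_2(s)=su_0$. Both inequalities below then hold with equality. An asymmetric pair admits no such swap, but piecewise linear functions of $s$ can take its place.

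**Lemma 3** (Transfer). *Let $(p,q)$ be elementary, let $u_j\in(0,1]$ be nonincreasing in $j$, and set $u=\sum_jq_ju_j$. There are functions $v_j:[0,1]\to[0,1]$ such that every piecewise linear convex $f:[0,1]\to\mathbb R$ satisfies*
$$\sum_jq_j\int_0^1f(v_j(s))\,ds\le\sum_jp_j\,\bar f(u_j)\tag{7}$$
*and*
$$\bar f(u)\le\int_0^1f\Big(\sum_jp_jv_j(s)\Big)\,ds.\tag{8}$$

*Proof.* See Appendix B. $\square$

### 3.3 The Averaged Inequality

**Proposition 4.** *Every finite product of elementary pairs satisfies $2\bar f^+(u)\le f^-(u)$ for all $u\in[0,1]$.*

*Proof.* We use induction on the number of factors. For the empty product, $f^\pm(u)=u$ and equality holds.

Suppose the claim holds for a product $(P',Q')$ with functions $f^\pm$. Let $(p,q)$ be elementary, and let $F^\pm$ be the functions of $(p\times P',\,q\times Q')$.

Running an optimal test for $(P',Q')$ on each outcome $j$ shows that
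$$F^+\Big(\sum_jp_jv_j\Big)\le\sum_jq_jf^+(v_j)\qquad\text{for all }v_j\in[0,1].\tag{9}$$
Apply (8) to $F^+$, then (9), then (7) to $f^+$. This gives
$$\bar F^+\Big(\sum_jq_ju_j\Big)\le\sum_jp_j\,\bar f^+(u_j)\tag{10}$$
for all nonincreasing $u_j\in(0,1]$. By continuity, (10) also holds when some $u_j$ vanish.

Now fix $u$. By the Neyman–Pearson lemma, $F^-(u)$ is attained by a test $\phi(j,y)$ that is a nondecreasing function of $q_jQ'(y)/(p_jP'(y))$. Put $u_j=Q'(\phi(j,\cdot))$, so that $\sum_jq_ju_j=u$. Since $q_j/p_j$ is nonincreasing in $j$, so is $u_j$. The induction hypothesis and (10) give
$$F^-(u)=\sum_jp_jP'(\phi(j,\cdot))\ge\sum_jp_jf^-(u_j)\ge2\sum_jp_j\bar f^+(u_j)\ge2\bar F^+(u).\qquad\square$$

## 4 Error Bound Analysis for One-Directional Accounting

In this section, $\delta^\pm$ and $\Psi^\pm$ refer to the product of the pairs $(P_1,Q_1),\dots,(P_n,Q_n)$.

### 4.1 The Factor-Two Bound

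**Theorem 5.** *Suppose that every $(P_i,Q_i)$ is ordered. Then*
$$\delta^-(\varepsilon)\le2\,\delta^+(\varepsilon)\qquad\text{for all }\varepsilon\in\mathbb R.$$
*More generally, every bounded measurable $c:[0,1]\to[0,\infty)$ satisfies*
$$\Psi^-\Big(\int_0^12s\,c(s)\,ds\Big)\le2\int_0^1\Psi^+(c(s))\,ds.\tag{11}$$

*Proof.* Assume first that all the pairs are elementary. By the definition of $\Psi^+$, we have $f^+(su)\ge c(s)\,su-\Psi^+(c(s))$. Integrating over $s$ and using Proposition 4,
$$u\int_0^12s\,c(s)\,ds-f^-(u)\le2\int_0^1\Psi^+(c(s))\,ds.$$
Maximizing over $u$ gives (11). By (5), both sides of (11) are continuous in the probability vectors. Hence (11) also holds for limits of elementary pairs.

For general ordered pairs, let $\pi_i$ be the measures given by Lemma 2. Apply (6) to the integrals in (5), one coordinate at a time. By Tonelli's theorem, $\Psi^+$ and $\Psi^-$ are the averages under $\pi_1\times\cdots\times\pi_n$ of the corresponding functions for the products just treated. Inequality (11) is linear in $(\Psi^+,\Psi^-)$, so it passes to these averages.

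Finally, take $c\equiv e^{-\varepsilon}$ in (11) and use (5). $\square$

**Remark 1.** Taking conjugates in $\Psi^-\le2\Psi^+$ gives $f^+(u/2)\le f^-(u)/2$. Thus, for any attack that detects a record's absence, some attack detects its presence with half the true-positive rate and at most half the false-positive rate.

**Remark 2.** Other choices of $c$ exploit the shape of the remove curve. Suppose that $\delta^+(\varepsilon)\le Ae^{-t\varepsilon}$ for all real $\varepsilon$, where $t>0$. Then (11) with $c(s)=(1+\frac1{2t})e^{-\varepsilon}s^{1/t}$ gives
$$\delta^-(\varepsilon)\le\Big(1+\frac1{2t}\Big)^tAe^{-t\varepsilon}\le\sqrt e\,Ae^{-t\varepsilon}.$$

### 4.2 Consequences

**Accounting.** Theorem 5, Lemma 1, and the composition theorem recalled in Section 2 give the following.

**Corollary 6.** *An adaptive composition of mechanisms dominated by ordered pairs is $(\varepsilon,2\delta^+(\varepsilon))$-DP for every $\varepsilon\ge0$. This covers all Poisson-subsampled mechanisms with symmetric base pairs, at arbitrary and possibly different rates.*

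For example, whenever the error bound $|\delta^+-\delta_{\text{SP-CLT}}|\le\mathrm{err}_{\mathrm{SP}}$ of [AAC+22, Theorem 5] applies, one run of SPA certifies
$$\big(\varepsilon,\ 2\delta_{\text{SP-CLT}}(\varepsilon)+2\,\mathrm{err}_{\mathrm{SP}}(\varepsilon)\big)\text{-DP}.$$

**Arbitrary mechanisms.** The hypothesis of Theorem 5 tolerates additive errors, such as those left by checking (1) numerically.

**Corollary 7.** *For arbitrary pairs $(P_i,Q_i)$, let $\eta_i\triangleq\sup_{\varepsilon\ge0}\,[\delta_i^-(\varepsilon)-\delta_i^+(\varepsilon)]$. Then*
$$\delta^-(\varepsilon)\le2\,\delta^+(\varepsilon)+2\sum_{i=1}^n\eta_i\qquad\text{for all }\varepsilon\in\mathbb R.$$

*Proof.* See Appendix C. $\square$

**Remark 3.** A multiplicative error in (1), however small, can compound. Let a public coin select randomized response with likelihood ratios $e^{\pm1}$ with probability $1-\theta$. Otherwise, let it select the two-outcome pair with likelihood ratios $e^{-1}$ and $e^{1/2}$. Randomized response dominates the latter pair in both directions, so one step satisfies $\delta^-\le\delta^+/(1-\theta)$.

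After $n$ steps, and for $n-\frac12<\varepsilon<n$, only outcomes with privacy loss exactly $n$ contribute to either curve. A single step has loss $1$ with strictly larger probability in the add direction. Hence $\delta^-/\delta^+$ grows exponentially in $n$.

**Sums of skewed random variables.** Theorem 5 also contains an inequality that does not mention privacy. Tail comparisons for sums often pass through a log-concave majorant, as in [Ben04, Pin07]. The comparison below is pointwise.

**Corollary 8.** *Let $X_1,\dots,X_n$ be independent, bounded, and centered, with $\mathbb E(-X_i-a)^+\le\mathbb E(X_i-a)^+$ for all $a\ge0$. Then their sum $S$ satisfies $\mathbb E(-S-a)^+\le2\,\mathbb E(S-a)^+$ for all $a\in\mathbb R$.*

*Proof.* For small $h>0$, let $P_i$ and $Q_i$ have densities $1+hx$ and $1-hx$ with respect to the law of $X_i$. The two hockey-stick divergences equal $\mathbb E(1-\gamma\pm(1+\gamma)hX_i)^+$, so the pair is ordered. At $e^\varepsilon=1+2ha$, the product has $\delta^\pm(\varepsilon)=2h\,\mathbb E(\pm S-a)^++O(h^2)$. Apply Theorem 5 and let $h\to0$. $\square$

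## 5 Extremal Examples

We now show that familiar mechanisms approach the constant in Theorem 5.

**Theorem 9.** *Fix $\varepsilon>0$. The supremum of $\delta^-(\varepsilon)/\delta^+(\varepsilon)$, over compositions with $\delta^+(\varepsilon)>0$, equals $2$ in each of the following classes:*

1. *randomized response composed with one subsampled randomized response;*
2. *one Laplace mechanism composed with $m$ identical subsampled Gaussian steps, for any given $m\ge1$;*
3. *$n$-fold compositions of a single ordered pair with bounded privacy loss, for any given $n\ge2$.*

*Proof.* The upper bound is Theorem 5. The lower bound for class 1 is the example below. For classes 2 and 3, see Appendix D. $\square$

**An exact two-step example.** Take $0<q<p\le1-q$ with $p/q\le e^{2\varepsilon}$, and put
$$r=\frac{1-p}{1-q},\qquad B=\frac{e^\varepsilon}{r}.$$
The first step is randomized response with likelihood ratios $B^{\pm1}$. The second is $(\mathrm{Ber}(p),\mathrm{Ber}(q))$, which is randomized response with flip probability $q$, subsampled at rate $(p-q)/(1-2q)$.

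If the first step has ratio $1/B$, the total ratio is at most $p/(qB)\le e^\varepsilon$. That outcome therefore contributes nothing to $\delta^+$. The second step's ratio is always at least $r$, so
$$\delta^+(\varepsilon)=\frac B{B+1}(1-r).$$
For the add curve, the outcome in which both steps favor absence gives
$$\delta^-(\varepsilon)\ge\frac B{B+1}\big[(1-q)-r(1-p)\big]=\frac B{B+1}(1-q)(1-r^2).$$
Hence
$$\frac{\delta^-(\varepsilon)}{\delta^+(\varepsilon)}\ge(1-q)(1+r)=2-p-q,$$
which tends to $2$ as $p=e^\varepsilon q\to0$. For instance, at $\varepsilon=1$ the choice $(p,q)=(0.02,0.01)$ gives a ratio of at least $1.97$.

## 6 Conclusion

When the remove direction is the worse one in every step, ignoring the add direction understates the composed $\delta$ by at most a factor of two. No smaller factor is valid at any $\varepsilon>0$.

Narrower classes may have smaller constants. The examples in classes 1 and 2 of Theorem 9 combine a subsampled step with an unsampled one. For self-composition of one subsampled symmetric pair, the best constant on $\varepsilon\ge0$ lies between $11/8$ and $2$, and we have not determined it. We also do not address the Gaussian conjecture of [LRKS24], although Theorem 9 shows that its conclusion can fail by nearly the full factor once a Laplace release is added.

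## Appendix A: Proof of Lemma 2

Let $g$ and $h$ be densities of $P$ and $Q$ with respect to a common measure. Define two finite measures on $[0,1)$:

- $\mu^+$ is the image under $h/g$ of $P$ restricted to $\{g>h\}$;
- $\mu^-$ is the image under $g/h$ of $Q$ restricted to $\{h>g\}$.

Then
$$\int(a\,dP+b\,dQ)^+=\int(a+bx)^+d\mu^+(x)+\int(ax+b)^+d\mu^-(x)+(a+b)^+P(g=h).\tag{12}$$

**A convex ordering.** Let $G^\pm(r)=\int(r-x)^+d\mu^\pm(x)$. For $0<r\le1$, this equals $r\,\delta^\pm(-\log r)$. Thus $G^-\le G^+$ on $[0,1]$, with equality at $r=1$. Comparing left derivatives at $1$ gives
$$\kappa\triangleq\mu^-([0,1))-\mu^+([0,1))\ge0.$$

Write $\langle x\rangle$ for the unit mass at $x$. The measures $\mu^-$ and $\mu^++\kappa\langle1\rangle$ have equal masses. They have equal first moments because $G^-(1)=G^+(1)$. Together with $G^-\le G^+$, this says that the first precedes the second in convex order.

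Strassen's theorem [Str65] states that two measures in convex order are connected by a mean-preserving Markov kernel. So there are laws $K_x$ on $[0,1]$, with mean $x$, such that
$$\int K_x\,d\mu^-(x)=\mu^++\kappa\langle1\rangle.$$

**Two-point laws.** Each $K_x$ is a mixture of laws with mean $x$ and at most two atoms. Explicitly, apart from its atom at $x$, it is the mixture of the mean-$x$ laws on $\{x_2,x_1\}$, for $x_2<x<x_1$, with mixing measure
$$\frac{(x_1-x_2)\,K_x(dx_1)\,K_x(dx_2)}{\int(y-x)^+K_x(dy)}.$$

We therefore obtain a finite measure $m$ on triples $(x_1,x_2,\alpha)$ with $0\le x_2\le x_1\le1$, $0<\alpha<1$, and $x\triangleq(1-\alpha)x_1+\alpha x_2<1$, such that
$$\mu^-=\int\langle x\rangle\,dm,\qquad\mu^+=\int\Big[(1-\alpha)\mathbf 1_{\{x_1<1\}}\langle x_1\rangle+\alpha\langle x_2\rangle\Big]\,dm.\tag{13}$$
An atom of $K_x$ at $x$ is represented by the triple $(x,x,\frac12)$.

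**The elementary pairs.** To each triple associate the vectors
$$\tilde p=(x,\ 1-\alpha,\ \alpha),\qquad\tilde q=(1,\ (1-\alpha)x_1,\ \alpha x_2),$$
deleting the middle coordinate of both when $x_1=1$. The two vectors have a common sum $Z>0$. It equals $1+x$ if nothing is deleted, and is smaller otherwise.

Hence $(\tilde p/Z,\tilde q/Z)$ is elementary when $x_2>0$. When $x_2=0$ it is a limit of elementary pairs, as one sees by replacing each $x_i$ with $x_i+\eta(1-x_i)$ and letting $\eta\to0$.

Let $\pi$ be the image of $Z\,dm$ under this association, plus mass $P(g=h)$ on the elementary pair $p=q=(\frac12,\frac12)$. Then (12) and (13) give (6). Taking $(a,b)=(1,0)$ shows that $\pi$ has total mass one. $\square$

## Appendix B: Proof of Lemma 3

Let $U_a$ and $U_{a,b}$ be the uniform laws on $[0,a]$ and $[a,b]$, with $U_{a,a}$ a point mass. The *law* of a function on $[0,1]$ is the image of Lebesgue measure under it. Note that $\bar f(a)=\int f\,dU_a$.

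Call a function $w$ on $[0,1]$ *balanced* if $\int_0^1w=0$ and $\int_\sigma^1w\ge0$ for all $\sigma\in[0,1]$. Nonnegative combinations of balanced functions are balanced.

To prove (8), it suffices to show that
$$w(s)\triangleq\sum_jp_jv_j(s)-us$$
is balanced. Indeed, convexity gives $f(us+w(s))\ge f(us)+f'(us)w(s)$ almost everywhere. Since $s\mapsto f'(us)$ is a nondecreasing step function, a balanced $w$ satisfies $\int_0^1f'(us)w(s)\,ds\ge0$.

### B.1 Two Basic Maps

For $0<b\le a$ and $\theta\in[0,1]$, the quantile function of $(1-\theta)U_a+\theta U_b$ is
$$\mathrm{Low}_{a,b,\theta}(s)=as-\theta(a-b)\,T_k(s),\qquad k=1-\frac{(1-\theta)(a-b)}a\in(0,1].\tag{14}$$
Here $T_k(s)=\min\{s/k,\ (1-s)/(1-k)\}$ for $k<1$, and $T_1(s)=s$. To check (14) for $k<1$, note that both sides interpolate linearly between the values $0,b,a$ at $s=0,k,1$. For $k=1$, both sides equal $bs$.

For $0<a\le b$ and $t\in(0,1)$, the quantile function of $(1-t)U_a+tU_{a,b}$ is
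$$\mathrm{Up}_{a,b,t}(s)=as+tb\,\Gamma_{a,b,t}(s).\tag{15}$$
Here $\Gamma_{a,b,t}$ interpolates linearly between the values $0$, $a/b$, and $(b-a)/(tb)$ at $s=0$, $1-t$, and $1$.

Both $T_k$ and $\Gamma_{a,b,t}$ have integral $1/2$.

**Lemma 10.** *If $(1-t)b/a\ge k$, then $\Gamma_{a,b,t}-T_k$ is balanced.*

*Proof.* The difference is continuous, vanishes at $0$, and has at most three linear pieces. Its initial slope is $\frac a{(1-t)b}-\frac1k\le0$, so it is nonpositive on the first piece. If there are three pieces, then $k<1$, and its value at $1$ is nonnegative. In every case there is therefore a point before which it is nonpositive and after which it is nonnegative. Since its integral is zero, it is balanced. $\square$

### B.2 Two Outcomes, or Three Outcomes with $u_1\ge u$

If $u_2=u$, then all $u_j$ are equal and $v_j(s)=us$ works. So assume that $z\triangleq u-u_2>0$.

Let $J$ be the set of outcomes other than $2$, and let $\Lambda=p_2/q_2\ge1$. For $j\in J$, put
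$$y_j=\frac{u_j-u}z\ge0,\qquad\theta_j=\Lambda y_j.$$
The definition of $u$ gives
$$\sum_{j\in J}q_jy_j=q_2.\tag{16}$$
Consequently $\theta_j\le\theta_0\le p_2/q_0\le1$, and so $1+y_j-\theta_j>0$. Define
$$k_j=1-\frac{(1-\theta_j)z}u,\qquad t_j=\frac{z(1+y_j-\theta_j)}{u_j},\qquad\omega_j=\frac{p_jy_j}{q_2(1+y_j-\theta_j)}.$$
These satisfy
$$(1-t_j)\frac{u_j}u=k_j>0,\qquad q_2\,\omega_jt_j=p_j\,\frac{u_j-u}{u_j}.\tag{17}$$
In particular, $0<t_j<1$.

**The weights satisfy $\sum_{j\in J}\omega_j\le1$.** We have
$$\sum_{j\in J}\omega_j=\frac1{q_2}\sum_{j\in J}\frac{p_jy_j}{1-(\Lambda-1)y_j}.\tag{18}$$
If all $y_j$ equal $q_2/(1-q_2)$, then (18) equals $1$. This settles the two-outcome case.

With three outcomes, $(y_0,y_1)$ lies on the segment defined by (16) and $y_0\ge y_1\ge0$. The bound $\Lambda y_j\le p_2/q_0\le1$ holds on the whole segment. So the denominators in (18) are positive there, and (18) is convex.

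At the endpoint $y_0=y_1$, its value is $1$. At the other endpoint $(q_2/q_0,0)$, its value is
$$\frac{p_0}{q_0+q_2-p_2}=\frac{p_0}{p_0+p_1-q_1}\le1.$$
This proves the claim.

**The construction.** Set
$$v_j=\mathrm{Low}_{u,u_2,\theta_j}\quad(j\in J),\qquad v_2(s)=\sum_{j\in J}\omega_j\,\mathrm{Up}_{u,u_j,t_j}(s)+\Big(1-\sum_{j\in J}\omega_j\Big)us.$$
All these functions take values in $[0,u_0]$.

**Proof of (7).** Apply Jensen's inequality to the convex combination defining $v_2$. The left side of (7) is then at most the integral of $f$ against the probability measure
$$\sum_{j\in J}q_j\big[(1-\theta_j)U_u+\theta_jU_{u_2}\big]+q_2\Big[\sum_{j\in J}\omega_jt_jU_{u,u_j}+\Big(1-\sum_{j\in J}\omega_jt_j\Big)U_u\Big].$$
By (16), the coefficient of $U_{u_2}$ is $p_2$. By (17), the coefficient of $U_{u,u_j}$ is $p_j(1-u/u_j)$. The remaining mass is on $U_u$.

For $j\in J$ we have $U_{u_j}=(u/u_j)U_u+(1-u/u_j)U_{u,u_j}$. The measure above is therefore exactly $\sum_jp_jU_{u_j}$, which proves (7).

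**Proof of (8).** By (17) and the definition of $\theta_j$,
$$p_2\,\omega_jt_ju_j=\Lambda p_j(u_j-u)=p_j\theta_jz.$$
Thus (14) and (15) give
$$w=\sum_{j\in J}\Lambda p_j(u_j-u)\big(\Gamma_{u,u_j,t_j}-T_{k_j}\big).$$
This is balanced by (17) and Lemma 10.

### B.3 Three Outcomes with $u_1<u$

Since $p_0+q_0=1$, we have $q_0=p_1+p_2$ and $p_0=q_1+q_2$. Let $d=u_1-u_2$.

If $d=0$, take $v_0(s)=u_1s$ and $v_1(s)=v_2(s)=u_0s$. Then (7) and (8) are equalities.

If $d>0$, put
$$\theta=\frac{p_2}{q_0},\qquad x=u_0-\frac{q_2d}{q_0},\qquad t=\frac{p_0d}{q_0u_0}.$$
Since $p_0\le q_0$ and $d<u_0$, we have $0<t<1$. Also,
$$q_0x+p_0u_1=u.\tag{19}$$
Together with $u_1<u$, this implies $x>u_1>0$. Set
$$v_0=\mathrm{Low}_{u_1,u_2,\theta},\qquad v_1(s)=xs,\qquad v_2=\mathrm{Up}_{x,u_0,t}.$$

**Proof of (7).** The law of $v_0$, multiplied by $q_0$, is $p_1U_{u_1}+p_2U_{u_2}$.

The laws of $v_1$ and $v_2$, multiplied by $q_1$ and $q_2$, add up to a combination of $U_x$ and $U_{x,u_0}$ with total mass $p_0$. The coefficient of $U_{x,u_0}$ is $q_2t=p_0(u_0-x)/u_0$, so this combination is $p_0U_{u_0}$. Hence (7) holds with equality.

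**Proof of (8).** We have $p_2tu_0=p_0\theta d$. Thus (14), (15), and (19) give
$$w=p_0\theta d\,\big(\Gamma_{x,u_0,t}-T_k\big),\qquad k=1-\frac{p_1d}{q_0u_1}.$$
Since $q_1\le p_1$ and $x>u_1$,
$$(1-t)\frac{u_0}x=1-\frac{q_1d}{q_0x}\ge k.$$
Lemma 10 shows that $w$ is balanced. $\square$

## Appendix C: Proof of Corollary 7

We use the following characterization from [ZDW22]. A function $H$ on $[0,\infty)$ has the form $H(\gamma)=\mathsf E_\gamma(P\|Q)$ if and only if it is convex and nonincreasing, $H(0)=1$, and $H(\gamma)\ge(1-\gamma)^+$.

Let $H_i(\gamma)=\mathsf E_\gamma(P_i\|Q_i)$, and define
$$\tilde H_i(\gamma)=\begin{cases}H_i(\gamma),&\gamma\le1,\\ \max\{H_i(\gamma),\ \mathsf E_\gamma(Q_i\|P_i)\},&\gamma\ge1.\end{cases}$$
The two formulas agree at $\gamma=1$, and taking the maximum can only increase the right derivative there. So $\tilde H_i$ is convex, and it is the curve of some pair $(\tilde P_i,\tilde Q_i)$.

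By (4), $\mathsf E_\gamma(\tilde Q_i\|\tilde P_i)=\mathsf E_\gamma(Q_i\|P_i)$ for $\gamma\ge1$, so this pair is ordered. Moreover, $0\le\tilde H_i-H_i\le\eta_i$.

For any pair $(P',Q')$ with densities $g$ and $h$,
$$\mathsf E_\gamma(P_i\times P'\,\|\,Q_i\times Q')=\int H_i(\gamma h/g)\,dP'.$$
Replacing the factors one at a time therefore gives $\delta^+\le\tilde\delta^+\le\delta^++\sum_i\eta_i$ on $\mathbb R$, where $\tilde\delta^\pm$ are the curves of the modified product. By (4), we also have $\delta^-\le\tilde\delta^-$. Theorem 5 now yields
$$\delta^-\le\tilde\delta^-\le2\tilde\delta^+\le2\delta^++2\sum_i\eta_i.\qquad\square$$

## Appendix D: Proof of Theorem 9

**Class 2.** The Laplace pair with privacy parameter $b$ is symmetric. Its curve, given in [BBG18] for $x\ge0$ and extended by (4), is
$$h_b(x)=\max\{0,\ 1-e^{(x-b)/2},\ 1-e^x\}\le(b-x)^+.$$

Let $\Lambda_1,\dots,\Lambda_m$ be independent likelihood ratios of the unsampled Gaussian pair, drawn in the absence of the record. Then $\mathbb E\Lambda_i=1$ and $\mathbb E\Lambda_i^2<\infty$. At sampling rate $\lambda$, the $m$ steps have likelihood ratio $\rho=\prod_i(1-\lambda+\lambda\Lambda_i)$. Hence
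$$\delta^+(\varepsilon)=\mathbb E\big[\rho\,h_b(\varepsilon-\log\rho)\big],\qquad\delta^-(\varepsilon)=\mathbb E\big[h_b(\varepsilon+\log\rho)\big].$$

Choose $b=\varepsilon+m\lambda$ and let $\lambda\to0$. Then $\lambda^{-1}\log\rho\to\sum_i\Lambda_i-m$ pointwise. Since $\log\rho\le\lambda(\sum_i\Lambda_i-m)$, the first integrand divided by $\lambda$ is at most the integrable variable $(\sum_i\Lambda_i)\prod_i(1+\Lambda_i)$. Dominated convergence and Fatou's lemma give
$$\lim_{\lambda\to0}\frac{\delta^+(\varepsilon)}\lambda=\frac m2,\qquad\liminf_{\lambda\to0}\frac{\delta^-(\varepsilon)}\lambda\ge\frac12\,\mathbb E\Big(2m-\sum_i\Lambda_i\Big)^+.$$

As the noise scale tends to zero, each $\Lambda_i$ tends to zero in probability. The last expression then tends to $m$, so the ratio approaches $2$.

**Class 3.** The preceding argument also applies with subsampled Laplace steps in place of the Gaussian ones. Use it with $m=n-1$. Fix parameters for which the resulting values $d^\pm=\delta^\pm(\varepsilon)$ are positive and have ratio as close to $2$ as desired. We may take $\lambda$ so small that $n$ subsampled steps alone have privacy loss at most $\varepsilon$ in absolute value.

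Now let one step toss a public coin. With probability $\theta$ it runs the unsampled Laplace mechanism, and otherwise it runs one subsampled step. This pair has bounded privacy loss. It is ordered because its curves are averages of the curves of ordered pairs.

Condition on the number of unsampled steps in the $n$-fold composition. The term with no such step contributes zero at $\varepsilon$, so
$$\delta^\pm(\varepsilon)=n\theta(1-\theta)^{n-1}d^\pm+O(\theta^2).$$
As $\theta\to0$, the ratio tends to $d^-/d^+$. $\square$
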